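# Near-Linear Time Bipartite Matching under $L_p$ and Round Norms, with a Nearly Tight Oracle Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A,B\subset\mathbb R^d$ have $n$ points each, for a fixed $d\ge2$, and let $\mu=\lfloor (d-1)/2\rfloor$. For every fixed $\beta>0$, we compute a perfect matching of cost at most $1+\varepsilon$ times the optimum in expected time $O(n\,\varepsilon^{-\mu/2-\beta}\,\mathrm{polylog}\,n)$ on a real RAM. The bound holds for every fixed $L_p$-norm. It also holds for every fixed *round* norm (one whose unit sphere is $C^2$ and positively curved), given an oracle for the norm and its first two derivatives. The best earlier exponent of $1/\varepsilon$ that we know of is $(d-1)/2$.

For $d\ge3$, the exponent $\mu/2$ cannot be lowered by an algorithm that sees a round norm only through this oracle. For $d=2$, we obtain expected time $O(n\,\mathrm{polylog}(n/\varepsilon))$ for every fixed norm, given an oracle for its value. Both upper bounds use Wice's near-linear time minimum-cost flow algorithm.

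## 1 Introduction

Let $A$ (red) and $B$ (blue) be sets of $n$ points in $\mathbb R^d$, and let $\|\cdot\|$ be a norm. The cost of a perfect matching $M\subseteq A\times B$ is $w(M)=\sum_{(a,b)\in M}\|a-b\|$, and OPT is the least such cost. We call $M$ *$\varepsilon$-approximate* if $w(M)\le(1+\varepsilon)\mathrm{OPT}$. Such a matching can be found in time near-linear in $n$. This paper asks how that time must grow with $1/\varepsilon$.

**Previous work.** Sharathkumar and Agarwal [17] gave the first near-linear algorithm. It is Monte Carlo, works for every $L_p$-norm, and takes $n(\varepsilon^{-1}\log n)^{O(d)}$ time. Agarwal *et al.* [1] obtained the same bound deterministically, and Khesin *et al.* [13] treated the transportation problem. Fox and Lu [11] reached $O(n\varepsilon^{-(d+2)}\log^5n\log\log n)$ time deterministically. For polynomially bounded spread, Agarwal *et al.* [2] gave a Monte Carlo algorithm taking $O(n\varepsilon^{-2d-5}\log n\,(\log\log n)^{2d+5})$ time.

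A smaller exponent comes from solving a flow problem exactly on a sparse graph that approximates all distances. Euclidean Steiner spanners with about $n\varepsilon^{-(d-1)/2}$ edges exist [14]. For other norms, range trees and a polytope approximating the unit ball [3] serve the same purpose. Minimum-cost flow takes almost-linear time by Chen *et al.* [8], and near-linear expected time by a recent preprint of Wice [19]. Together these give $O(n\varepsilon^{-(d-1)/2}\mathrm{polylog}(n/\varepsilon))$ time. This route stops there, because Steiner spanners need $\Omega(n\varepsilon^{-(d-1)/2})$ edges [6]. For the related Euclidean bichromatic closest pair problem, Arya *et al.* [4] obtained an exponent close to $d/4$.

**Our results.** A norm is *round* if, away from the origin, it is $C^2$ and its Hessian has rank $d-1$. Put $\mu=\lfloor(d-1)/2\rfloor$.

For every $L_p$-norm and every round norm, we compute an $\varepsilon$-approximate matching in expected time $O(n\varepsilon^{-\mu/2-\beta}\mathrm{polylog}\,n)$, for any fixed $\beta>0$ (Theorem 1). Up to $\beta$, this at least halves the exponent in every dimension. In $\mathbb R^4$, for example, it falls from $3/2$ to $1/2$.

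The exponent $\mu/2$, including its dependence on the parity of $d$, is optimal when the norm is given by an oracle (Theorem 2). This lower bound is proved at $\varepsilon=\Theta(n^{-2/\mu})$. It says nothing about one explicitly known norm such as $L_2$. In the plane, we remove both $\beta$ and the smoothness assumption (Theorem 3).

The algorithm has three parts.

- We maintain dual weights and sparsify only the pairs of small slack, up to a constant factor in the slack. A logarithmic number of flow computations then suffices (Section 3). This is cost scaling in the spirit of Gabow and Tarjan [12], with flows routed through bicliques as in [7].
- At slack $h^2$, we group the points into cells and prove that the resulting graph has degeneracy about $h^{-\mu}$ (Section 4). Erickson [10] bundles nearly parallel Delaunay edges in a related way. Our count adapts a pigeonhole argument of Erdős and Szekeres [9], and the floor in $\mu$ arises much as in Seidel's proof of the upper bound theorem [16].
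- We cover the small-slack pairs between one cell and its neighbors by bicliques. Each point of the cell lies in about $h^{-(d-2)/2}$ of them, and each neighboring point in very few (Section 5). This step uses a known packing bound for Macbeath regions [3, 5, 18].

We work on a real RAM with the floor function. The norm and its first two derivatives are evaluated in constant time; Section 7 needs only values. Constants and exponents of logarithms may depend on $d$, $\beta$ and the norm. We assume that $\varepsilon$ is small and aim for error $O(\varepsilon)$. The Euclidean norm is written $|\cdot|$.

## 2 Normalizing the Norm

The two lemmas that follow are proved in the appendix.

**Lemma 1** *In $O(n\log^2n)$ time, and at the price of a factor $1+O(\varepsilon)$, the problem reduces to the case where $A\cup B$ has integer coordinates in $[0,\Delta]$, with $\Delta=(n/\varepsilon)^{O(1)}$, and no two points agree in any coordinate.*

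A *biclique* is a pair $(X,Y)$ of point sets of opposite colors. It contains the pairs in $X\times Y$, and its *size* is $|X|+|Y|$.

Let $k=d-1$, so that $\mu=\lfloor k/2\rfloor$. Let $\eta>0$ be a small constant that depends only on $d$. A *block* is a biclique with linear coordinates $(x,t)\in\mathbb R^k\times\mathbb R$, where we call $t$ *time*. It comes with a scale $r$, a convex set $\Omega\subset\mathbb R^k$ of diameter at most 1, and a function $g=\Theta(1)$ on $\Omega$. We require $(1-\eta)I\preceq\nabla^2g\preceq(1+\eta)I$ on $\Omega$. We also require, for every red $a$ and blue $b$ in the block,

$$1\le t_b-t_a\le1+\eta,\qquad \theta(a,b):=\frac{x_b-x_a}{t_b-t_a}\in\Omega,\qquad \|b-a\|=r f(b-a),$$

where $f(x,t)=t\,g(x/t)$. We call $\theta(a,b)$ the *slope* of the pair. Negating all coordinates and exchanging the colors preserves these properties, so the two colors are symmetric.

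**Lemma 2** *For a round norm, or an $L_p$-norm with $1<p<\infty$, the set $A\times B$ can be covered by blocks of total size $O(n\,\mathrm{polylog}(n/\varepsilon))$. They can be found within the same time bound.*

For $\theta\in\Omega$, define the linear function $\Lambda_\theta(x,t)=t\,g(\theta)+\nabla g(\theta)\cdot(x-t\theta)$. By Taylor's theorem, whenever $t>0$ and $x/t\in\Omega$,

$$f(x,t)-\Lambda_\theta(x,t)=\tfrac{1\pm\eta}{2}\,t\,|x/t-\theta|^2. \tag{1}$$

Given dual weights $y:A\cup B\to\mathbb R$, the *slack* of a pair is $s(a,b)=\|a-b\|-y(a)-y(b)$. The weights are *feasible* if all slacks are non-negative, and we consider only feasible weights. Inside a block, we divide weights and slacks by $r$.

**Lemma 3** *Let $a,a'$ be red and $b,b'$ blue points of a block, with $s(a,b')\le\gamma$ and $s(a',b)\le\gamma$. Put $\theta=\theta(a,b)$, $u=\theta(a,b')-\theta$, $u'=\theta(a',b)-\theta$ and $\tau=t_{b'}-t_b$. Then, for some $c\in[1/4,1]$,*

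$$u\cdot u'\ \ge\ c\,\tau|u'|^2-O(\eta)\big(|u||u'|+|u|^2\big)-2\gamma,$$

*where the constant in $O(\eta)$ is absolute.*

*Proof:* Let $T=t_{b'}-t_a$, $T'=t_{b'}-t_{a'}$ and $z=b'-b=(Tu+\tau\theta,\ \tau)$. By (1),

$$f(b'-a)-f(b-a)=\Lambda_\theta(z)+\tfrac{1\pm\eta}{2}T|u|^2,$$
$$f(b'-a')-f(b-a')=\Lambda_{\theta+u'}(z)+\tfrac{1\pm\eta}{2T'}|Tu-\tau u'|^2 .$$

The second left side minus the first equals $s(a,b)+s(a',b')-s(a,b')-s(a',b)$, which is at least $-2\gamma$. Moreover,

$$\Lambda_{\theta+u'}(z)-\Lambda_\theta(z)=T\big(\nabla g(\theta+u')-\nabla g(\theta)\big)\cdot u-\tfrac{1\pm\eta}{2}\tau|u'|^2 .$$

The first term on the right is $u\cdot u'+O(\eta)|u||u'|$. Since $T,T'\in[1,1+\eta]$ and $|\tau|\le\eta$, expanding $|Tu-\tau u'|^2$ gives the claim. $\square$

## 3 Algorithm

A *$\delta$-network of quality $\kappa$* is a directed acyclic graph on $A\cup B$ and some extra vertices. No arc enters $A$ or leaves $B$, every path has at most four arcs, and

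- if $s(a,b)\le\delta$, then $a$ reaches $b$;
- if $a$ reaches $b$, then $s(a,b)\le\kappa\delta+\varepsilon\|a-b\|$.

We use the following result [19, Theorem 2.1]. In a directed graph with $N$ vertices and arcs, whose capacities, costs and demands are integers of magnitude at most $W$, an integral minimum-cost flow and optimal vertex prices can be computed in expected time $O(N\log^{O(1)}(N+W))$.

**One round.** The algorithm keeps a perfect matching $M$, initially arbitrary, and feasible weights $y$, initially zero. Let $\bar y\le\mathrm{OPT}$ be the sum of the weights. The *gap* $U=w(M)-\bar y$ equals the total slack $s(M)$. If $U\le8\varepsilon\bar y$, we return $M$.

Otherwise, put $\delta_j=2^jU/(4\kappa n)$, and let $j^*$ be the least index with $\delta_{j^*}>U$. Take the union of $\delta_j$-networks for $0\le j\le j^*$, sharing only $A\cup B$. An arc leaving $A$ in network $j\ge1$ costs $\delta_{j-1}$, and all other arcs are free. Add one more vertex, through which every red point reaches every blue point at cost $\delta_{j^*}$. All capacities are $n+1$, and all costs are integers of size $O(\kappa n)$ in units of $\delta_0$.

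Compute a minimum-cost flow that sends one unit out of each red point and one unit into each blue point. Let $Z$ be its cost and $\pi$ the optimal prices. Decompose the flow into paths to obtain a matching $M'$. Subtract $\pi(a)$ from each $y(a)$, add $\pi(b)$ to each $y(b)$, and keep the cheaper of $M$ and $M'$.

**Lemma 4** *Suppose that a $\delta$-network of quality $\kappa=O(\log n)$ can be built in time $T\ge n$, for all feasible weights and all $\delta=\Omega(\varepsilon/(\kappa n))$. Then the algorithm returns an $8\varepsilon$-approximate matching in expected time $O(T\,\mathrm{polylog}(T/\varepsilon))$.*

*Proof:* By the choice of costs, every pair $(a,b)$ is joined by a path of cost at most $s(a,b)$. No arc is saturated, so $\pi(b)-\pi(a)\le s(a,b)$, with equality between price differences and costs on all arcs that carry flow. Hence the new weights are feasible, and their sum is $\bar y+Z$.

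We also have $Z\le s(M)=U$, so the additional vertex carries no flow. A path of cost $c$ in network $j$ satisfies $\delta_j\le\delta_0+2c$. With respect to the old weights, therefore,

$$s(M')\le U/4+2\kappa Z+\varepsilon\big(\bar y+s(M')\big).$$

If $Z\ge U/(8\kappa)$, the new gap is at most $(1-1/(8\kappa))U$. Otherwise, since $\varepsilon\bar y<U/8$ and $\varepsilon\le1/8$, we get $s(M')\le5U/7$.

Initially $U=O(n\Delta)$. Before termination, $U>8\varepsilon(\mathrm{OPT}-U)$, so $U>4\varepsilon\,\mathrm{OPT}=\Omega(\varepsilon)$. Hence there are $O(\kappa\log(n/\varepsilon))$ rounds. At termination, $w(M)\le(1+8\varepsilon)\bar y$. $\square$

## 4 Cell Partition

In this section and the next, we fix feasible weights and a block with $N$ points. An *$h$-cover* is a family of bicliques in the block with the following properties.

- **(C1)** Every pair of slack at most $h^2$ lies in one of the bicliques.
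- **(C2)** Every pair in a biclique has slack at most $28h^2$.
- **(C3)** Each biclique has a side called its *center*. Replacing the center endpoint of a pair by another center point changes the slope by at most $h$.

Its size is the total size of its bicliques. We call the pairs in its bicliques *covered*.

Suppose that we are given an $h$-cover with $h=O(1)$, and let $L=\log(2+1/h)$. Our goal is an $(h/2)$-cover.

**Cells.** In each biclique, fix one center point and compute the slopes of its pairs. By (C3), these estimate all slopes in the biclique to within $h$. In time linear in the size of the cover, we thus obtain for each point $z$ of a covered pair the bounding box of its estimated slopes.

Let the *width* $\alpha_z$ be the least number $2^jh$, $j\ge0$, that is at least the diameter of this box. Let $\omega_z$ be a point of $\alpha_z\mathbb Z^k$ nearest to the center of the box. Then $\alpha_z=O(1)$, and all covered pairs at $z$ have slopes within $O(\alpha_z)$ of $\omega_z$. If $\alpha_z/h$ exceeds a large constant, two of these slopes are $\Omega(\alpha_z)$ apart.

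A *cell* is a maximal set of points that agree in color, in $\alpha$, in $\omega$, and in

$$\lfloor t\alpha/h\rfloor\quad\text{and}\quad\lfloor(x-t\omega)/h\rfloor. \tag{2}$$

A point $(x,t)$ is *near* the line $x=x_0+t\theta$ if $|x-x_0-t\theta|=O(h)$. The following is immediate from (2).

**(F)** Times within a cell differ by at most $h/\alpha$. If one point of the cell is near a line whose slope is within $O(\alpha)$ of $\omega$, then all its points are.

**Lemma 5** *For any line $\ell$, the covered pairs with both endpoints near $\ell$ have their endpoints in $O(L)$ cells.*

*Proof:* There are $O(L)$ widths. By symmetry, it suffices to consider the blue endpoints of one width $\alpha$. The pairs have slopes within $O(h)$ of the slope of $\ell$, so $\omega$ takes $O(1)$ values.

We claim that the times of these endpoints span $O(h/\alpha)$. This is trivial if $\alpha=O(h)$. Otherwise, let $b$ be the earliest of them. It has a covered pair $(a',b)$ whose slope differs from that of $\ell$ by $\Theta(\alpha)$. Let $(a,b')$ be any of the pairs near $\ell$ such that $b'$ has width $\alpha$. In Lemma 3 we then have $|u|=O(h)$, $|u'|=\Theta(\alpha)$ and $\gamma=28h^2$. It follows that $(t_{b'}-t_b)\alpha^2=O(h\alpha)$, as claimed.

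Consequently, for each $\omega$, both expressions in (2) take $O(1)$ values. $\square$

**Cell graph.** Let $\Gamma$ be the graph on the cells in which two cells are adjacent if they contain a covered pair. For each edge, we fix one such pair as its *witness*. By (C3) and Lemma 5, the center of a biclique meets $O(L)$ cells. So $\Gamma$ can be built from the cover with logarithmic overhead.

**Lemma 6** *Every subgraph of $\Gamma$ with $m$ vertices has $O(m\,h^{-\mu}L^{O(1)})$ edges.*

*Proof:* For an edge $e$ whose witness has slope $\theta$, let $z(e)=h\lfloor\theta/h\rfloor$. By (F), the witnesses of the edges at one cell with the same value of $z$ are all near one line. By Lemma 5, there are $O(L)$ such edges.

Classify the edges of the subgraph by $z(e)/h$ modulo a large constant $K$, and keep the largest class. Distinct values of $z$ are now at least $Kh$ apart.

Partition $\mathbb R^k\setminus\{0\}$ into $O(1)$ cones of angular diameter at most $\eta$. The *reach* of an edge at its red cell is the time of the blue endpoint of its witness. Its reach at its blue cell is minus the time of the red endpoint.

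Let $I$ be a set of $\mu$ coordinates. An edge $e$ is *$I$-balanced* at one of its cells if there are kept edges $e^+,e^-$ at that cell such that

1. $z(e^+)-z(e)$ and $z(e)-z(e^-)$ vanish on $I$ and lie in a common cone;
2. $|z(e^+)-z(e)|\le2|z(e)-z(e^-)|$;
3. the reach of $e^+$ is at least that of $e$.

*Few edges are unbalanced.* Fix a cell and $I$. Group the edges at the cell by the $I$-coordinates of $z$, which gives $O(h^{-\mu})$ groups. For an edge $e$ and a cone $C$, let $r_C(e)$ be the largest length of a vector $z(e)-z(e')\in C$ with $e'$ in the group of $e$. The *signature* of $e$ lists $\lfloor\log_2r_C(e)\rfloor$ for all $C$, with a special symbol if there is no such vector. There are $L^{O(1)}$ signatures.

Suppose that $e$ and $e^+$ have the same group and signature but different values of $z$, and that $e^+$ reaches at least as far as $e$. Let $C$ be the cone containing $z(e^+)-z(e)$. Then $r_C(e)\ge r_C(e^+)/2\ge|z(e^+)-z(e)|/2$, so $e$ is $I$-balanced. Thus the unbalanced edges with a given group and signature share one value of $z$. Each cell therefore has $O(h^{-\mu}L^{O(1)})$ edges that are unbalanced for some $I$.

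It remains to show that no edge $e$ is balanced for every $I$ at both of its cells. Suppose that one is.

*The two cells give nearly orthogonal directions.* For each $I$, let $P_I$ be the vector $z(e^+)-z(e)$ at the red cell. Let $Q_I^+$ and $Q_I^-$ be the vectors $z(e^+)-z(e)$ and $z(e^-)-z(e)$ at the blue cell. We claim that

$$|\cos\angle(P_I,Q^+_{I'})|=O(\eta)\qquad\text{for all }I,I', \tag{3}$$

with an absolute constant.

By the symmetry of the colors, assume $|P_I|\le|Q_{I'}^+|$. Let $Q$ be either of $Q_{I'}^+$ and $Q_{I'}^-$, so that $|P_I|\le2|Q|$. Let $(a,b')$ and $(a',b)$ be the witnesses of the edges that define $P_I$ and $Q$. The points $a$ and $b$ lie in the two cells of $e$, so by (F) they are near the line through the witness of $e$.

In Lemma 3 we therefore have $u=P_I+O(h)$ and $u'=Q+O(h)$. If $\alpha$ is the width of the blue cell, then $|u'|=O(\alpha)$. Condition 3 and (F) give $\tau\ge-h/\alpha$. Hence

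$$u\cdot u'\ge-O(\eta)\big(|u||u'|+|u|^2\big)-O(h|u'|+h^2).$$

For large $K$, this yields $\cos\angle(P_I,Q)\ge-O(\eta)$. The two choices of $Q$ are opposite up to an angle $\eta$, which proves (3).

*This is impossible for small $\eta$.* Otherwise, by compactness, there would be unit vectors $\hat P_I,\hat Q_I$ vanishing on $I$, with $\hat P_I\perp\hat Q_{I'}$ for all $I,I'$. A subspace of dimension at most $\mu$ projects injectively onto some $\mu$ coordinates, so it cannot contain all the $\hat P_I$. Both families thus span at least $\mu+1$ dimensions. This contradicts $2\mu+2>k$. $\square$

## 5 Refining a Cover

We need two tools. The first handles slacks that are almost additive.

**Lemma 7** *Let $\sigma\ge0$ be a function on $X\times Y$ with $|\sigma(a,b)-\phi_a-\psi_b|\le\gamma$, for given numbers $\phi_a,\psi_b$. In linear time we can find one biclique that contains all pairs with $\sigma\le\gamma$ and on which $\sigma\le6\gamma$.*

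*Proof:* Keep $a$ if $\phi_a+\min\psi\le2\gamma$, and keep $b$ if $\min\phi+\psi_b\le2\gamma$. Since $\min\phi+\min\psi\ge-\gamma$, every kept pair has $\phi_a+\psi_b\le5\gamma$. $\square$

The second is a form of the packing bound of [3, 5, 18]. The appendix contains a proof.

**Lemma 8** *Let $S\subset\mathbb R^k$ be finite, let $W\ge2$, and fix $\rho\in(0,1]$. Suppose that for any two points of $S$ there is an affine function $q$, with $1\le q\le W$ on $S$, whose values at the two points differ by a factor greater than $1+\rho$. Then $|S|=O(W^{(k-1)/2}\log W)$.*

**Stars.** By Lemma 6, we can repeatedly remove a vertex of least degree to order the cells so that each has $O(h^{-\mu}L^{O(1)})$ later neighbors. We treat each cell together with its earlier neighbors. By symmetry, assume that the cell is red, with parameters $\alpha$ and $\omega$.

Split the cell into $O(1)$ parts by replacing $h$ with $\zeta h$ in (2), for a small constant $\zeta$. For a part $X$, fix $a_0\in X$ and write $\theta_b=\theta(a_0,b)$. Let $Y$ consist of the points $b$ in the earlier neighbors with $|\theta_b-\omega|\le C\alpha$. By (F), for a large constant $C$ independent of $\zeta$, this keeps every such $b$ that forms a covered pair with a point of $X$. We call $(X,Y)$ a *star*.

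For $a\in X$ and $b\in Y$ we have $|\theta(a,b)-\theta_b|=O(\zeta h)$. Choose $\zeta$ so that this is at most $h/4$. Then every biclique inside the star satisfies (C3) for $h/2$. By (1), the function

$$\sigma(a,b)=\Lambda_{\theta_b}(b-a)-y(a)-y(b)+h^2/4$$

satisfies $s\le\sigma\le s+h^2/4$ on the star.

Put $v_b=\nabla g(\theta_b)$ and $H_b=v_b\cdot\theta_b-g(\theta_b)$. For suitable numbers $\phi_a$ and $\psi_b$,

$$\sigma(a,b)=\phi_a+\psi_b-x_a\cdot v_b+t_aH_b. \tag{4}$$

Define $D(b,b')=H_{b'}-H_b-\theta_b\cdot(v_{b'}-v_b)$. This equals $g(\theta_b)-g(\theta_{b'})-v_{b'}\cdot(\theta_b-\theta_{b'})$, so

$$\tfrac14|v_b-v_{b'}|^2\le D(b,b')\le|v_b-v_{b'}|^2. \tag{5}$$

A function on $Y$ has *curvature* $\chi$ if it is written as an affine function of $v_b$ plus $\chi H_b$. If $F$ has curvature $\chi$, then $F-\chi D(b,\cdot)$ is an affine function of $v$, for each $b$.

A *$\gamma$-box* is a biclique inside the star on which $\sigma\le14\gamma$ and $|t_a-t_{a'}|\,|v_b-v_{b'}|^2\le14\gamma$.

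**Lemma 9** *Let $\lambda\ge2$. Given a $\lambda\gamma$-box, we can cover its pairs with $\sigma\le\gamma$ by $\gamma$-boxes inside it. Each red point lies in $O(\lambda^{(k-1)/2}\log^2\lambda)$ of them, and each blue point in $O(\log\lambda)$. The time is $\lambda^{O(1)}$ times the size of the given box. The implied constants do not depend on $\lambda$.*

*Proof:* Call the given box $(X,Y)$. Let $R$ be the diameter of the bounding box of its points $v_b$. Divide $\sigma$ by $\gamma$, $v$ by $R$ and $H$ by $R^2$, and multiply $t$ by $R^2/\gamma$. (If $R=0$, absorb the last term of (4) into $\phi_a$ and set all times to 0.) The forms (4) and (5) are preserved. Now $\gamma=1$, the $v_b$ have diameter at most 1, the times span $O(\lambda)$, and $0\le\sigma\le14\lambda$.

*Proxies.* By (4), $\sigma$ is an inner product of vectors in $\mathbb R^{k+3}$. Pick at most $k+3$ blue vectors, each farthest from the span of the earlier ones. Every blue vector is a combination of these with $O(1)$ coefficients.

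Group the red points by $\lfloor t_a\rfloor$ and by their values of $\sigma$ at the picked points, rounded to multiples of a small constant. There are $\lambda^{O(1)}$ groups. Within a group, the functions $\sigma(a,\cdot)$ differ by at most 1 on $Y$. Choose one *proxy* from each group. A proxy $a$ is *tight* for $b$ if $\sigma(a,b)\le2$.

*Construction.* Discard the blue points that have no tight proxy. For every other $b$, let $a_b$ be its earliest tight proxy. Cover the times from $t_{a_b}$ onward by $O(\log\lambda)$ dyadic intervals $J$. We choose them so that each has length 1, or is longer and starts at least $|J|$ after $t_{a_b}$.

For a dyadic interval $J$, let $X_J$ be the set of proxies with time in $J$. Let $Y_J$ be the set of blue points that chose $J$ and have a tight proxy in $X_J$. For $a\in X_J$, put

$$e_a(b)=\sigma(a,b)-\min_{a'\in X_J}\sigma(a',b).$$

Call $b,b'\in Y_J$ *close* if $|J|\,|v_b-v_{b'}|^2\le1$ and, for every $a\in X_J$, the numbers $e_a(b)+1$ and $e_a(b')+1$ are within a factor of 2.

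Scan $Y_J$. Assign each point to a close *leader* if there is one, and otherwise make it a leader, assigned to itself. For each leader $b^*$, output a biclique. Its blue side consists of the points assigned to $b^*$. Its red side is the union of the groups whose proxies $a\in X_J$ have $e_a(b^*)\le5$.

*Correctness.* Suppose that a red point and $b$ have $\sigma\le1$. Then the proxy $a$ of the red point is tight for $b$. So $a\in X_J$ and $b\in Y_J$ for some $J$, and $e_a(b)\le2$. Hence $e_a\le5$ at the leader of $b$, and the pair is covered.

Conversely, in an output biclique the proxies have $e_a\le11$ and hence $\sigma\le13$. So all its pairs have $\sigma\le14$. Also $|t_a-t_{a'}||v_b-v_{b'}|^2\le4$ there. Each blue point lies in $O(\log\lambda)$ bicliques.

*Counting.* Fix $J$ and $a\in X_J$, and let $S$ be the set of leaders with $e_a\le5$. We show that the points $v_b$, $b\in S$, satisfy Lemma 8 with $W=O(\lambda)$ and $\rho=1/136$. Suppose that two distinct leaders $b,b'\in S$ violate its hypothesis.

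For any proxy $a'$, the function $F_{a'}=\sigma(a,\cdot)-\sigma(a',\cdot)$ has curvature $t_a-t_{a'}$ and is at most 7 on $S$. Let $F_0=F_{a_b}$ if $|J|>1$, and $F_0=D(b,\cdot)$ if $|J|=1$. In both cases, $F_0$ has curvature at least $|J|$, is at most 7 on $S$, and has $F_0(b)\ge-2$.

Let $F$ be either $F_0$ or $F_0+F_{a'}$ with $a'\in X_J$. Its curvature $\chi$ lies in $[0,O(\lambda)]$, and $-O(\lambda)\le F\le14$ on $S$. So

$$q=15-F+\chi D(b,\cdot)\qquad\text{and}\qquad q'=15-F+\chi D(b',\cdot)$$

are affine in $v$ and lie in $[1,O(\lambda)]$ on $S$. By our supposition,

$$q'(b')\le q(b')\le(1+\rho)q(b),\qquad q(b)\le q'(b)\le(1+\rho)q'(b').$$

Since $q(b)=15-F(b)$ and $q'(b')=15-F(b')$, it follows that

$$|F(b)-F(b')|\le\rho\,q(b),\qquad \chi D(b,b')=q(b')-q'(b')\le2\rho\,q(b). \tag{6}$$

For $F=F_0$ we have $q(b)\le17$. Then (5) and (6) give $|J|\,|v_b-v_{b'}|^2\le136\rho=1$.

For $F=F_0+F_{a'}$ we have $F_{a'}=e_a-e_{a'}$, and so $q(b)\le17+e_{a'}(b)$. Applying (6) to this function and to $F_0$ gives

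$$|F_{a'}(b)-F_{a'}(b')|\le\rho\,(34+e_{a'}(b))\qquad\text{for all }a'\in X_J .$$

Now $e_a=\max_{a'\in X_J}F_{a'}$. Choosing $a'$ with $e_{a'}(b)=0$ shows that $e_a(b')\ge e_a(b)-34\rho$. For every $a'$ we also have $F_{a'}(b')\le e_a(b)+34\rho$. Hence $|e_a(b)-e_a(b')|\le34\rho$, and for all $a'\in X_J$,

$$|e_{a'}(b)-e_{a'}(b')|\le\rho\,(68+e_{a'}(b))\le\tfrac12(1+e_{a'}(b)).$$

So $b$ and $b'$ are close, which is impossible for two leaders.

Thus $|S|=O(\lambda^{(k-1)/2}\log\lambda)$. Each proxy lies in $O(\log\lambda)$ of the intervals used, which gives the bound for red points. Every leader has $e_a=0$ for some proxy $a$, so there are $\lambda^{O(1)}$ leaders. The time bound follows. $\square$

**Lemma 10** *For every fixed $\beta>0$ and every $h>0$, a block with $N$ points has an $h$-cover that can be computed in $O(N(1+1/h)^{\mu+\beta}\log(2N))$ time.*

*Proof:* If $h\ge1$ and $h^2\ge\max f$, Lemma 7 with $\phi=\psi=-y$ and $\gamma=h^2$ gives an $h$-cover with one biclique. We start from such a value and halve it repeatedly, so it suffices to pass from $h=O(1)$ to $h/2$.

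Build $\Gamma$ and the stars. Every pair of slack at most $(h/2)^2$ lies in a star and has $\sigma\le h^2/2$ there.

Consider a star $(X,Y)$, and fix $b_0\in Y$. For $a\in X$, write $a-a_0=(\xi+\tau\theta_{b_0},\ \tau)$. Then $|\xi|=O(h)$ and $|\tau|\le h/\alpha$. Since $|\theta_b-\theta_{b_0}|=O(\alpha)$, equation (1) gives

$$(\Lambda_{\theta_b}-\Lambda_{\theta_{b_0}})(a-a_0)=(v_b-v_{b_0})\cdot\xi+\tau\cdot O(\alpha^2)=O(h).$$

Hence $\sigma(a,b)=\sigma(a,b_0)+\sigma(a_0,b)-\sigma(a_0,b_0)+O(h)$. Also $|t_a-t_{a'}||v_b-v_{b'}|^2=O(h)$ throughout the star.

By Lemma 7, the pairs with $\sigma\le h^2/2$ thus lie in one $\gamma_0$-box, where $\gamma_0=\lambda^jh^2/2$ and $\lambda^j=O(\lambda/h)$. Apply Lemma 9 recursively to depth $j$, with $\lambda$ a constant that is large in terms of $\beta$. The resulting $(h^2/2)$-boxes have slack at most $28(h/2)^2$. Over all stars, they form an $(h/2)$-cover.

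Each point of $X$ lies in $O(h^{-(k-1)/2-\beta/2})$ of these boxes, and each point of $Y$ in $O(h^{-\beta/2})$. A point lies on the side $X$ of at most one star, and on the side $Y$ of $O(h^{-\mu}L^{O(1)})$ stars. Since $(k-1)/2\le\mu$, the new cover has size $O(Nh^{-\mu-\beta/2}L^{O(1)})$.

This size does not depend on the size of the previous cover. The time for each halving is within logarithmic factors of the sizes of the two covers. $\square$

**Building the network.** Given $\delta$, compute an $h$-cover of each block from Lemma 2, with $h^2=\max\{\delta/r,\ c\varepsilon\}$ for a small constant $c$. Create one vertex for each biclique, with arcs from its red points and to its blue points. In the original units, a covered pair has slack at most $28\delta+28c\varepsilon r\le28\delta+\varepsilon\|a-b\|$. So this is a $\delta$-network of quality 28, and Lemma 4 applies.

The norms $L_1$ and $L_\infty$ are linear on each of $O(1)$ simplicial cones. For them, range trees cover $A\times B$ by bicliques of total size $O(n\log^dn)$ on which the slack is additive. Lemma 7 then gives the network directly. We have proved the following.

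**Theorem 1** *Fix $d\ge2$, $\beta>0$, and a norm on $\mathbb R^d$ that is round or is an $L_p$-norm with $1\le p\le\infty$. For $A,B\subset\mathbb R^d$ with $|A|=|B|=n$ and $0<\varepsilon<1$, an $\varepsilon$-approximate matching can be computed in expected time*

$$O\big(n\,\varepsilon^{-\lfloor(d-1)/2\rfloor/2-\beta}\,\mathrm{polylog}\,n\big).$$

## 6 Lower Bound

Let $\mathcal N_\nu$ be the set of norms that are $C^2$ away from the origin and whose values and first two derivatives on the Euclidean unit sphere are within $\nu$ of those of $|\cdot|$. For small $\nu=\nu(d)$, all these norms are round. The constants in Theorem 1 are then uniform over $\mathcal N_\nu$, as the proof of Lemma 2 shows. An oracle query returns the value and the first two derivatives of the norm at one vector.

**Theorem 2** *Fix $d\ge3$ and a small $\nu>0$. For every large $n$ there are $n$-point sets $A,B\subset\mathbb R^d$ and a value $\varepsilon=\Theta(n^{-2/\mu})$ with the following property. Any randomized algorithm that, for every norm in $\mathcal N_\nu$, returns an $\varepsilon$-approximate matching with probability at least $1/2$ makes $\Omega(n^2)=\Omega(n\varepsilon^{-\mu/2})$ oracle queries in expectation for some norm in $\mathcal N_\nu$.*

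*Proof:* Take $n$ points in the ball of radius $1/2$ about the origin in $\mathbb R^\mu$, with pairwise distances at least $h=\Theta(n^{-1/\mu})$. For each such point $x$, put

$$a_x=(2x,\ 0,\ |x|^2-\tfrac12),\qquad b_x=(0,\ 2x,\ \tfrac12-|x|^2)\qquad\text{in }\mathbb R^{2\mu+1}\subseteq\mathbb R^d .$$

These points lie on a classical pair of focal paraboloids, and $|a_x-b_{x'}|=1+|x|^2+|x'|^2\in[1,3/2]$. Hence all perfect matchings have the same Euclidean cost, which is at most $3n/2$.

The direction of $a_x-b_{x'}$ is the inverse stereographic image of $(x,-x')$, and its last coordinate in $\mathbb R^{2\mu+1}$ is at most $-1/3$. So the $n^2$ directions and their antipodes are $\Omega(h)$ apart.

Choose even, smooth bump functions $\varphi_{ab}$ on the unit sphere with disjoint supports. Let $\varphi_{ab}$ equal 1 in the direction of $a-b$, and let its $i$th derivatives be $O(h^{-i})$ for $i\le2$. For a perfect matching $S$, define

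$$\|z\|_S=|z|\Big(1-ch^2\sum_{(a,b)\in S}\varphi_{ab}(z/|z|)\Big).$$

For a small constant $c$, the Hessian remains positive definite orthogonally to $z$. So $\|\cdot\|_S$ is a norm in $\mathcal N_\nu$.

Under this norm, $w(M)-w(S)\ge ch^2|S\setminus M|$. With $\varepsilon=ch^2/3$, every $\varepsilon$-approximate matching therefore contains at least $j=\lceil n/2\rceil$ edges of $S$. A query reveals at most whether one pair belongs to $S$.

Let $S$ be uniformly random, and consider a deterministic algorithm that tests at most $q$ pairs. Let it also test the $n$ pairs it outputs, never repeating a test. If it succeeds, it receives $j$ positive answers. The positions of the first $j$ of them determine $j$ distinct pairs. These all lie in $S$ with probability at most $(n-j)!/n!\le(2/n)^j$. The success probability is thus at most

$$\binom{q+n}{j}(2/n)^j\le\big(4e(q+n)/n^2\big)^j .$$

This is at most $2^{-j}$ when $q+n\le n^2/(8e)$. Averaging over the random bits and applying Markov's inequality completes the proof. $\square$

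## 7 Arbitrary Norms in the Plane

Now let $d=2$, and let the norm be arbitrary. We build a $\delta$-network directly. Split the points by a vertical line $\ell$ at a half-integer median abscissa, and recurse on both sides. By symmetry, it remains to handle the pairs with the red point on the left of $\ell$ and the blue point on the right.

Number the red points $a_1,a_2,\dots$ on the left by decreasing distance from $\ell$. Number the blue points $b_1,b_2,\dots$ on the right in the same way. For $z\in\ell$, put

$$f_i(z)=\|z-a_i\|-y(a_i),\qquad g_j(z)=\|z-b_j\|-y(b_j).$$

The triangle inequality gives $f_i+g_j\ge s(a_i,b_j)\ge0$, with equality in the first inequality where the segment $a_ib_j$ crosses $\ell$.

We restrict $z$ to an implicit, evenly spaced sample of $(n/\varepsilon)^{O(1)}$ points of $\ell$. It is fine enough that every pair has a sample point with $f_i+g_j\le s(a_i,b_j)+\delta$. Put $\gamma=2\delta$ and $m=\lceil\log_2n\rceil$.

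**Lemma 11** *For $i<i'$, let $z^*$ be the point where the line $a_ia_{i'}$ meets $\ell$. Then $f_{i'}-f_i$ is non-decreasing as $z$ moves away from $z^*$ in either direction.*

*Proof:* If $z_1$ lies between $z^*$ and $z_2$, then the segments $a_iz_1$ and $a_{i'}z_2$ cross. Two triangle inequalities at the crossing give $f_i(z_2)+f_{i'}(z_1)\le f_i(z_1)+f_{i'}(z_2)$. $\square$

So the sublevel sets of $f_{i'}-f_i$ are intervals, and binary search finds them. If functions are added in increasing order of index, each changes the lower envelope on one interval. The envelope $F_S=\min_{i\in S}f_i$ therefore has at most $2|S|$ pieces.

**Thresholds.** Build a balanced binary tree on the red indices, and compute $F_S$ at each node $S$ by merging. For a leaf $\{i\}$, set $\tau_S(z)=i$. For a node whose children are $S_1$ and $S_2$, with the smaller indices in $S_1$, set

$$\tau_S(z)=\begin{cases}\tau_{S_1}(z)&\text{if }F_{S_1}(z)\le F_{S_2}(z)+\gamma,\\ \tau_{S_2}(z)&\text{otherwise.}\end{cases}$$

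By Lemma 11, the outcome of this test changes $O(|S|)$ times along $\ell$. So the function $\tau$ at the root has $O(n\log n)$ pieces. Let $F$ be the envelope at the root. Induction on the tree gives

$$f_{\tau(z)}(z)\le F(z)+m\gamma,\qquad\text{and}\qquad f_i(z)\le F(z)+\gamma\ \Longrightarrow\ \tau(z)\le i. \tag{7}$$

Let $I_i$ be the interval of points $z$ with $f_i(z)\le f_{i'}(z)+\gamma$ for all $i'<i$. We find it by binary search. At a probe $z$, querying $O(\log n)$ envelopes finds a violated index $i'$ if there is one. Lemma 11 then tells us on which side of $z$ the interval lies.

Define $G$, $\tau'$ and $I'_j$ in the same way for the blue points.

**The network.** Cut the sample into $O(n\log n)$ *runs* on which $\tau$, $\tau'$ and membership in every $I_i$ and $I'_j$ are constant. Keep a run if $f_\tau+g_{\tau'}\le(2m+1)\gamma$ at one of its points. This function is convex on the run, so binary search decides the question.

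Connect $a_i$ to the kept runs inside $I_i$ that have $\tau\le i$. Connect to $b_j$ the kept runs inside $I_j'$ that have $\tau'\le j$. Both conditions are planar orthogonal ranges over the runs. Range trees therefore realize the connections by paths of two arcs, using $O(n\log^3n)$ arcs.

Suppose that $s(a_i,b_j)\le\delta$. Some sample point $z$ has $f_i+g_j\le\gamma$. Since $F+G\ge0$, we get $f_i\le F+\gamma$ and $g_j\le G+\gamma$ at $z$. So $z\in I_i\cap I_j'$. By (7), the run of $z$ is kept and is connected to both points.

Conversely, suppose that $a_i$ reaches $b_j$ through a run. At the point that caused the run to be kept,

$$s(a_i,b_j)\le f_i+g_j\le f_\tau+g_{\tau'}+2\gamma\le(2m+3)\gamma .$$

The network thus has quality $O(\log n)$. Including the recursion, it is built in $O(n\,\mathrm{polylog}(n/\varepsilon))$ time. Lemma 4 now gives our last result.

**Theorem 3** *For any fixed norm on $\mathbb R^2$ whose value can be computed in constant time, an $\varepsilon$-approximate matching of two $n$-point sets can be computed in expected time $O(n\,\mathrm{polylog}(n/\varepsilon))$.*

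## References

[1] P. K. Agarwal, H.-C. Chang, S. Raghvendra, and A. Xiao. Deterministic, near-linear $\varepsilon$-approximation algorithm for geometric bipartite matching. In *STOC*, 2022.

[2] P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. In *SODA*, 2024.

[3] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. In *SODA*, 2020.

[4] S. Arya, G. D. da Fonseca, and D. M. Mount. Near-optimal $\varepsilon$-kernel construction and related problems. In *SoCG*, 2017.

[5] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. In *SODA*, 2017.

[6] S. Bhore and C. D. Tóth. Euclidean Steiner spanners: Light and sparse. *SIAM J. Discrete Math.*, 36, 2022.

[7] S. Cabello, S.-W. Cheng, O. Cheong, and C. Knauer. Geometric matching and bottleneck problems. In *SoCG*, 2024.

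[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[9] P. Erdős and G. Szekeres. On some extremum problems in elementary geometry. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, 3–4, 1960/61.

[10] J. Erickson. Dense point sets have sparse Delaunay triangulations. *Discrete Comput. Geom.*, 33, 2005.

[11] E. Fox and J. Lu. A deterministic near-linear time approximation scheme for geometric transportation. In *FOCS*, 2023.

[12] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.*, 18, 1989.

[13] A. B. Khesin, A. Nikolov, and D. Paramonov. Preconditioning for the geometric transportation problem. In *SoCG*, 2019.

[14] H. Le and S. Solomon. Truly optimal Euclidean spanners. In *FOCS*, 2019.

[15] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

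[16] R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Comput. Geom.*, 5, 1995.

[17] R. Sharathkumar and P. K. Agarwal. A near-linear time $\varepsilon$-approximation algorithm for geometric bipartite matching. In *STOC*, 2012.

[18] N. Tholozan. Volume entropy of Hilbert metrics and length spectrum of Hitchin representations into PSL(3,ℝ). *Duke Math. J.*, 166, 2017.

[19] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

## A Appendix

**Proof of Lemma 1.** For $\tau\ge0$, cut each axis inside every gap longer than $\tau$ between consecutive coordinates. By binary search over 0 and the gap lengths, find the least $\tau$ for which every resulting box has equally many red and blue points. If $\tau=0$, matching within the boxes costs nothing, and we are done.

Otherwise, every perfect matching crosses a gap of length at least $\tau$, while matching within the boxes costs $O(n^2\tau)$. So $\Omega(\tau)\le\mathrm{OPT}\le O(n^2\tau)$.

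Shorten every gap longer than $Cn^2\tau$ to that length, for a large constant $C$. A matching that crosses such a gap costs more than twice the optimum, both before and after this step. The costs of all other matchings are unchanged. The diameter is now $O(n^3\tau)$.

Round the points to a grid of spacing $\varepsilon\tau/n$. In each coordinate, shift the $i$th of the $2n$ points by $(i-1)/(2n)$ times this spacing. The cost of each matching changes by $O(\varepsilon\tau)$. Finally, translate and rescale. $\square$

**Proof of Lemma 2.** Let $\eta'$ be a small constant. Classify each pair by the sign of $b_i-a_i$ and by $\lfloor\log_{1+\eta'}|b_i-a_i|\rfloor$, for every coordinate $i$. There are $O(\log^d\Delta)$ classes. Each class confines $b-a$ to an axis-parallel box, so a range tree covers it by bicliques of total size $O(n\log^dn)$.

Fix a class, and reflect the axes so that all differences are positive. Take a coordinate with the largest range of differences as time, and let $r$ be the lower end of that range. Divide all coordinates by $r$. Then $t_b-t_a\in[1,1+\eta']$. The $i$th coordinate of the slope lies within a factor $1+\eta'$ of some $\lambda_i\le1$. Let $\Omega$ be the resulting box, and let $g(\theta)=\|(\theta,1)\|$.

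For a round norm, $\nabla^2g$ is positive definite and uniformly continuous on $[0,2]^k$. Replacing the norm by one that is $\nu$-close in $C^2$ changes $\nabla^2g$ by $O(\nu)$.

For an $L_p$-norm, put $E=\mathrm{diag}(\theta_i^{(p-2)/2})$ and $z_i=\theta_i^{p/2}$. Then

$$\nabla^2g=(p-1)\,g^{1-p}\,E\,(I-g^{-p}zz^{\mathsf T})\,E .$$

Since $|z|^2=g^p-1$, the middle factor has eigenvalues in $[g^{-p},1]$. Multiply the coordinate $x_i$ by $\lambda_i^{(p-2)/2}$. This replaces $E$ by a diagonal matrix $I+O(\eta')$. The sides of $\Omega$ become $O(\eta'\lambda_i^{p/2})=O(\eta')$, and $g$ and $z$ vary by $O(\eta')$ over $\Omega$.

In both cases, the eigenvalues of the Hessian lie between two positive constants. By taking $\eta'$ small, we can make both the variation of the Hessian over $\Omega$ and the diameter of $\Omega$ as small as we wish. A final linear change of $x$ makes the Hessian equal to $I$ at one point of $\Omega$, and the biclique is then a block. $\square$

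**Proof of Lemma 8.** Assume $|S|\ge2$, and work in the affine hull of $S$, of dimension $k'\le k$. By John's theorem, we may assume that $\mathrm{conv}\,S$ contains a unit ball and has diameter $O(1)$. Each function $q$ then has gradient of length at most $W$. So it is non-negative on the body $K$ obtained by adding a ball of radius $1/W$ to $\mathrm{conv}\,S$.

By [15], $K$ has a self-concordant barrier $\Phi$ with parameter $O(k)$. We use three of its standard properties, valid for interior points $v$.

- The ellipsoid $\{x:(x-v)^{\mathsf T}\nabla^2\Phi(v)(x-v)<1\}$ lies in $K$.
- On this ellipsoid shrunk by a factor of 2, $\nabla^2\Phi$ is within a factor of 4 of $\nabla^2\Phi(v)$.
- For all $x\in K$, $\nabla\Phi(v)\cdot(x-v)=O(k)$ from above.

Let $E_v$ be the ellipsoid at $v$ scaled by $\rho/3$. An affine function that is non-negative on $K$ stays within a factor $1\pm\rho/3$ of its value at $v$ on $E_v$. Since $(1+\rho/3)/(1-\rho/3)\le1+\rho$, the sets $E_v$, $v\in S$, are disjoint. So are their images under the injective map $\nabla\Phi$. The second property gives

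$$\mathrm{vol}(E_v)\cdot\mathrm{vol}(\nabla\Phi(E_v))=\Omega(1).$$

Consider the points of $S$ whose distance from $\partial K$ lies in $[r,2r)$. Their ellipsoids lie at distance $\Theta(r)$ from $\partial K$, so they have total volume $O(r)$. By the third property, $|\nabla\Phi|=O(1/r)$ on them, so their images have total volume $O(r^{-k'})$. By the Cauchy–Schwarz inequality, there are $O(r^{-(k'-1)/2})$ such points. Summing over the $O(\log W)$ dyadic values of $r$ between $1/W$ and $O(1)$ proves the lemma. $\square$
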